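# ACTIVE INDICES AND LAGRANGE MULTIPLIERS IN A SPACE DILATION ALGORITHM FOR MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Pham Trong Quat's version of Shor's r-algorithm minimizes a maximum of smooth strictly convex functions on $R^n$ and selects one active index at each iteration. We ask whether these indices solve the dual problem. Suppose that the iterates converge to a point where at least two functions are active, with affinely independent gradients and nonzero multipliers. We prove that the first $k$ transitions between indices contain $k/n-o(k)$ edge-disjoint spanning trees of the active set. Thus each active index has lower frequency at least $1/(2n)$, however small its multiplier is. A signed count of the indices does converge to the multipliers, along an explicit subsequence of iterations. With its help we prove that, for analytic functions with positive definite Hessians, the iterates always converge, though not necessarily to the minimizer.*

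## 1. INTRODUCTION

We consider the problem
$$\min_{x\in R^n} f(x),\qquad f(x)=\max_{1\le i\le m}f_i(x). \tag{1}$$
The $f_i$ are always strictly convex and continuously differentiable, and $f(x)\to+\infty$ as $|x|\to+\infty$. We write $x^*$ for the minimizer, $f^*=f(x^*)$ and $I(x)=\{i: f_i(x)=f(x)\}$. The *multipliers* at $x$ are the elements of
$$\Lambda(x)=\Big\{\lambda\in R^m:\ \sum_i\lambda_i=1,\ \ \sum_i\lambda_if_i'(x)=0,\ \ \lambda_i=0\text{ for } i\notin I(x)\Big\}.$$
No sign condition is imposed, so $\Lambda(x)\ne\emptyset$ exactly when $0\in\operatorname{aff}\partial f(x)$. The nonnegative elements of $\Lambda(x^*)$ are the solutions of the dual problem, which is to maximize $\inf_x\sum\lambda_if_i(x)$ over the unit simplex.

Pham Trong Quat [11] solves (1) by Shor's r-algorithm [14] with a line search of Wolfe type. He proves convergence to $x^*$ under the assumption
$$0\notin\operatorname{aff}\partial f(x)\quad\text{whenever } f(x)\le f(x^1),\ x\ne x^*. \tag{2}$$
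Besides the points $x^k$, his algorithm produces indices $i(k)\in I(x^k)$, the moves of the maximizing player. In the ordinary subgradient method, suitably weighted frequencies of such moves solve the dual problem [14], [6]. What law do the indices obey when the space is dilated, and do they still determine the multipliers?

The frequencies turn out to obey bounds that involve neither the parameters of the algorithm nor the sizes of the multipliers (Theorems 1 and 2). Plain counting therefore fails in general. For every convergent run, however, multipliers can be recovered by a signed count that needs no auxiliary problem (Theorem 3).

This count also gives information on the algorithm itself. For analytic $f_i$ with positive definite Hessians, every run converges even when (2) fails (Theorem 4), so Theorems 1–3 then need no convergence assumption. For $C^2$ functions with positive definite Hessians and runs converging to a nondegenerate nonsmooth minimizer, the multipliers and the subspace of nonsmoothness are identified at a geometric rate (Theorem 5).

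We know of no earlier result on the indices or the multipliers of the r-algorithm. Burke, Lewis and Overton [2] prove a linear rate for quadratics in two variables. Stetsyuk [15] shows that the method can stall at a nonoptimal point, and Guo and Lewis [5] observe cycling numerically. For ellipsoid methods, dual solutions are obtained by processing the stored history of the run [10], [13].

For BFGS, Lewis and Overton [7] observe that the matrix reveals the subspace of nonsmoothness. Gebken [4] proves criticality of the limit by assuming convergence of the iterates together with suitable behaviour of the active pieces and the eigenvalues. Xie [17] proves convergence of BFGS for several structured classes, and for planar maxima he obtains a cluster point with $0\in\operatorname{aff}\partial f$. Theorems 2, 4 and 5 establish, for space dilation in any dimension, properties of the kind assumed in [4].

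Section 2 describes the algorithm and the signed count. Section 3 treats the frequencies and Section 4 convergence. Section 5 contains examples.

## 2. ALGORITHM

Let $0<m_2<m_1<1/2$, $0<\beta<1$ and $\alpha=1/\beta$. For $|S|=1$ put $R_\beta(S)=I+(\beta-1)SS^T$. Choose $x^1$ and $i(1)\in I(x^1)$, and set $q^0=0$, $B_0=I$. Steps 1–3 of iteration $k\ge1$ are the algorithm of [11]. Step 4 is new and does not influence them.

**Step 1:** Set $q^k=f'_{i(k)}(x^k)$. Stop if $q^k=0$. Otherwise set $y^{k-1}=q^k-q^{k-1}$.

**Step 2:** Set
$$S^k=\frac{B_{k-1}^Ty^{k-1}}{|B_{k-1}^Ty^{k-1}|},\qquad B_k=B_{k-1}R_\beta(S^k),\qquad g^k=B_k^Tq^k,\qquad d^k=B_kg^k.$$

**Step 3:** Choose $t^k\ge0$, $x^{k+1}=x^k-t^kd^k$ and $i(k+1)\in I(x^{k+1})$ so that
$$f(x^{k+1})\le f(x^k)-m_2t^k|g^k|^2,\qquad \big(f'_{i(k+1)}(x^{k+1}),d^k\big)\le m_1|g^k|^2. \tag{3}$$

**Step 4:** With $e_i$ denoting the coordinate vectors, set
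$$\lambda^k=e_{i(k)}-A_kd^k,\qquad A_k=\sum_{j=1}^{k-1}w_j\,(e_{i(j+1)}-e_{i(j)})(y^j)^T,\qquad w_j=\frac{\alpha^2-1}{|B_j^Ty^j|^2}. \tag{4}$$

Step 3 can always be carried out [11]. A *run* is any infinite sequence generated in this way, with any admissible choices in Step 3.

Write $\gamma_k=|g^k|$ and fix $\nu$ with $\sqrt[n]{\beta}<\nu<1$. We call $k$ a *record* if
$$\gamma_k\le\nu^{k-j}\gamma_j\quad\text{for all }1\le j\le k.$$
The vector $\lambda^k$ is used only at records. This way of selecting times goes back to Pliss [12]. Put
$$\tau_k=\max_{1\le j\le k}\nu^{-2(k-j)}\gamma_j^{-2}.$$
This sequence increases. We have $\tau_k=\gamma_k^{-2}$ if $k$ is a record, and $\tau_k=\nu^{-2}\tau_{k-1}$ otherwise.

**Remark 1.** Passing from $A_k$ to $A_{k+1}$ changes at most two rows and costs $O(n)$ operations. A record is recognized by one comparison, and $\lambda^k$ then costs one matrix–vector product. The history of the run need not be stored.

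We use the notation
$$W_k=(B_kB_k^T)^{-1},\qquad s^k=x^{k+1}-x^k,\qquad \Delta_k=f(x^k)-f(x^{k+1}).$$
All iterates lie in the compact convex set $X=\{f\le f(x^1)\}$, so $q^k$ and $y^k$ are bounded. The letters $c,C$ denote positive constants that may depend on the run and on $\nu$, but not on $k$. The first lemma collects facts that are essentially in [14] and [11].

**Lemma 1.** *Every run has the following properties.*

i) $W_{k+1}=W_k+w_ky^k(y^k)^T\preceq\alpha^2W_k$, $\ I\preceq W_k\preceq\alpha^{2k}I$ *and* $\det W_k=\alpha^{2k}$.

ii) $q^k(q^k)^T\preceq\gamma_k^2W_k$ *and* $w_k\max(\gamma_k^2,\gamma_{k+1}^2)\le4\alpha^2$.

iii) $s^k\to0$.

P r o o f. Part i) follows from $R_\beta(S)^{-2}=I+(\alpha^2-1)SS^T$.

Since $\gamma_k^2=(q^k,W_k^{-1}q^k)$, the first inequality in ii) is the Cauchy–Schwarz inequality. Let $p=B_k^Tq^{k+1}$, so that $B_k^Ty^k=p-g^k$. By (3), $(p,g^k)\le\gamma_k^2/2$. Hence $|p-g^k|\ge\gamma_k/2$ and $|p-g^k|\ge|p|\ge\gamma_{k+1}$, which gives the second inequality.

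By convexity and (3),
$$0\le f(x^{k+1})-f(x^k)-(q^k,s^k)\le t^k\gamma_k^2\le\Delta_k/m_2\longrightarrow0. \tag{5}$$
So each cluster point $(x',x'',q)$ of $(x^k,x^{k+1},q^k)$ satisfies $q\in\partial f(x')$ and $f(x'')=f(x')+(q,x''-x')$. Strict convexity forces $x'=x''$. ∎

**Lemma 2.** *Every run satisfies*
$$\alpha^{2k/n}\le\|W_k\|\le C\tau_k \tag{6}$$
*and has infinitely many records. If $\inf_k|q^k|>0$, then at least $ck$ of the numbers $1,\dots,k$ are records.*

P r o o f. The left inequality follows from the value of $\det W_k$. Lemma 1 gives
$$w_j\le4\alpha^2\nu^{2(k-j)}\tau_k\qquad(j\le k), \tag{7}$$
and summation gives the right inequality. If there were finitely many records, we would have $\tau_k=O(\nu^{-2k})$. This contradicts (6), since $\nu^{-1}<\alpha^{1/n}$.

Let $\inf|q^k|>0$. If $j+1$ is a record, then $\tau_{j+1}\le\|W_{j+1}\|/|q^{j+1}|^2\le C\tau_j$, and we may take $C>1$. If $N\ge1$ is the number of records up to $k$, it follows that $\tau_k\le\tau_1\nu^{-2k}C^N$. Comparison with (6) gives $N\ge ck$. ∎

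## 3. FREQUENCIES

We first describe the limiting shape of the metric at records. By (6), the matrices $\gamma_k^2W_k$ are bounded there.

**Lemma 3.** *Suppose that $x^k\to\bar x$ and $\gamma_k^2W_k\to M$ along an infinite sequence of records. Put $a_i=f_i'(\bar x)$. Then the range of $M$ equals $\operatorname{aff}\{a_i:i\in K\}$ for some nonempty $K\subset I(\bar x)$. In particular, $\Lambda(\bar x)\neq\emptyset$.*

P r o o f. By a diagonal argument we may assume that $i(k-l)$ is eventually equal to some $i_l$ for each $l\ge0$, and that $\gamma_k^2w_{k-l}\to\omega_l$ for each $l\ge1$. Lemma 1 iii) gives $x^{k-l}\to\bar x$. Hence $i_l\in I(\bar x)$ and $q^{k-l}\to a_{i_l}$. Since $\gamma_k\to0$ along records, (7) and dominated convergence give
$$M=\sum_{l\ge1}\omega_lv_lv_l^T,\qquad v_l=a_{i_{l-1}}-a_{i_l}.$$
The range $E$ of $M$ is therefore spanned by the $v_l$ with $\omega_l>0$. Let $K$ consist of $i_0$ and of all $i_{l-1},i_l$ with $\omega_l>0$.

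By Lemma 1 ii), $a_{i_0}a_{i_0}^T\preceq M$. For $j=k-l$ and $h\in\{j,j+1\}$, the same lemma gives
$$w_jq^h(q^h)^T\preceq w_j\gamma_h^2W_h\preceq4\alpha^2W_k.$$
Multiplying by $\gamma_k^2$ and passing to the limit, we get $\omega_la_ia_i^T\preceq4\alpha^2M$ for $i\in\{i_{l-1},i_l\}$. Thus $a_i\in E$ for all $i\in K$.

The affine hull of these vectors lies in $E$. Its direction space contains the $v_l$ that span $E$, so it equals $E$. ∎

Under (2), Lemma 3 shows that $x^*$ is a cluster point. Since $f(x^k)$ is monotone, this recovers the convergence theorem of [11].

Now let a run converge to a point $\bar x$, optimal or not. Put $J=I(\bar x)$ and $a_i=f_i'(\bar x)$ for $1\le i\le m$. Then $i(k)\in J$ for large $k$. Let $\mathcal E$ be the family of those sets $\operatorname{aff}\{a_i:i\in K\}$, $K\subset J$, that contain $0$. These sets are linear subspaces, and $\mathcal E\ne\emptyset$ by Lemmas 2 and 3. For a linear subspace $F\subset R^n$ define
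$$\rho(F)=\min_{E\in\mathcal E}\big(\dim E-\dim(E\cap F)\big),\qquad N_k(F)=\#\{j<k:\ a_{i(j+1)}-a_{i(j)}\notin F\}.$$

**Theorem 1.** *For every convergent run and every linear subspace $F$,*
$$\liminf_{k\to\infty}\frac{N_k(F)}{k}\ge\frac{\rho(F)}{n}.$$

P r o o f. We may suppose that $\rho=\rho(F)\ge1$. Let the $h$ columns of $P$ be an orthonormal basis of $F^\perp$, and put $Z_k=P^TW_kP$.

By Lemma 3, each cluster point of $Z_k/\tau_k$ along records has the form $P^TMP$, where the range $E$ of $M$ belongs to $\mathcal E$. Its rank is $\dim P^TE\ge\rho$. By compactness, and since every $Z_k$ is positive definite,
$$\text{the }\rho\text{ largest eigenvalues of }Z_k\text{ are at least }c\tau_k\text{ at every record }k. \tag{8}$$

For $\eta>0$ put $\varphi(Z,\tau)=\ln\det(Z+\eta\tau I)$. We pass from $\varphi(Z_j,\tau_j)$ to $\varphi(Z_{j+1},\tau_{j+1})$ in two stages.

*First stage.* With $z=P^Ty^j$ we have
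$$\varphi(Z_{j+1},\tau_j)-\varphi(Z_j,\tau_j)=\ln\big(1+w_j(z,(Z_j+\eta\tau_jI)^{-1}z)\big).$$
Since $w_jzz^T\preceq(\alpha^2-1)Z_j$, this is at most $2\ln\alpha$. By (7) it is also at most $4\alpha^2|z|^2/\eta$. Now $y^j-(a_{i(j+1)}-a_{i(j)})\to0$, so $z\to0$ along the indices $j$ not counted by $N_k(F)$. The first stages with $j<k$ therefore contribute at most $2N_k(F)\ln\alpha+o(k)$.

*Second stage.* We have
$$\varphi(Z_{j+1},\tau_{j+1})-\varphi(Z_{j+1},\tau_j)=\sum_\omega\ln\frac{\omega+\eta\tau_{j+1}}{\omega+\eta\tau_j},$$
where $\omega$ runs over the $h$ eigenvalues of $Z_{j+1}$. Each term is at most $\ln(\tau_{j+1}/\tau_j)$. If $j+1$ is not a record, this bound equals $2\ln(1/\nu)$. If $j+1$ is a record, then by (8) at least $\rho$ terms are at most $\eta/c$. In both cases the sum is at most
$$(h-\rho)\ln(\tau_{j+1}/\tau_j)+\rho\big(2\ln(1/\nu)+\eta/c\big).$$

We add these estimates over $j<k$ and use $\varphi(Z_k,\tau_k)\ge h\ln(\eta\tau_k)$. The result is
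$$\rho\ln\tau_k\le2N_k(F)\ln\alpha+k\rho\big(2\ln(1/\nu)+\eta/c\big)+o(k).$$
Together with (6), this gives
$$\liminf_{k\to\infty}\frac{N_k(F)}k\ge\frac\rho n-\rho\,\frac{2\ln(1/\nu)+\eta/c}{2\ln\alpha}.$$
The constant $c$ does not depend on $\eta$, and the run does not depend on $\nu$. Let $\eta\to0$ and then $\nu\to1$. ∎

The inequalities in Theorem 1 resemble the conditions under which weighted vectors can be put in isotropic position (Barthe [2]). We now translate them into graph terms.

Let $\pi_i^k=\#\{j\le k:i(j)=i\}/k$. Let $\Gamma_k$ be the multigraph on $J$ with one edge $\{i(j),i(j+1)\}$ for each $j<k$ such that these two indices are distinct elements of $J$. When the $a_i$, $i\in J$, are affinely independent, $\Lambda(\bar x)$ has exactly one element, which we denote by $\bar\lambda$.

**Theorem 2.** *Let a run converge to $\bar x$. Assume that the $a_i$, $i\in J$, are affinely independent and that $\bar\lambda$ has at least two nonzero components.*

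i) *If $\bar\lambda_i\ne0$, then $\liminf\pi_i^k\ge1/(2n)$.*

ii) *If $\bar\lambda_i\ne0$ for all $i\in J$, then $\Gamma_k$ contains $k/n-o(k)$ edge-disjoint spanning trees.*

iii) *If in addition $|J|=n+1$, then every cluster point of $n/k$ times the vector of edge multiplicities of $\Gamma_k$ is a convex combination of incidence vectors of spanning trees on $J$. Moreover, $\limsup\pi_i^k\le1/2$ for all $i$.*

P r o o f. By uniqueness of $\bar\lambda$, every set $K$ that defines a member of $\mathcal E$ contains the support of $\bar\lambda$.

i) Let $F$ be spanned by the $a_j-a_l$ with $j,l\in J\setminus\{i\}$. Take $i'\ne i$ with $\bar\lambda_{i'}\neq0$. The vector $a_i-a_{i'}$ lies in every $E\in\mathcal E$ but not in $F$, so $\rho(F)\ge1$. Every large $j$ counted by $N_k(F)$ has $i(j)=i$ or $i(j+1)=i$. Hence $N_k(F)\le2k\pi_i^k+C$, and Theorem 1 applies.

ii) We use the theorem of Tutte [16] and Nash-Williams [9]: a multigraph has $N$ edge-disjoint spanning trees if and only if, for every partition of its vertices into $p$ classes, at least $(p-1)N$ edges join different classes.

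Here $\mathcal E$ consists of the single subspace $\operatorname{aff}\{a_i:i\in J\}$, of dimension $|J|-1$. Given a partition of $J$ into $p$ classes, let $F$ be spanned by the differences $a_j-a_l$ within classes. Then $\dim F=|J|-p$ and $\rho(F)=p-1$. By Theorem 1, at least $(p-1)k/n-o(k)$ edges of $\Gamma_k$ join different classes. There are finitely many partitions, so ii) follows.

iii) Each tree now has $n$ edges, so the trees in ii) use all but $o(k)$ of the $k-1$ transitions. This proves the first assertion. It also shows that $i(j+1)=i(j)$ for only $o(k)$ values of $j<k$, which proves the second. ∎

**Remark 2.** Under these assumptions $\pi^k$ cannot converge to $\bar\lambda$ if some component of $\bar\lambda$ lies in $(0,1/(2n))$. When $|J|=n+1$, counting edges shows that the constant $1/n$ in ii) is exact for every run.

## 4. CONVERGENCE

Step 4 rests on the observation that $W_1d^k$ is an affine combination of the past gradients. The vector $\lambda^k$ collects the coefficients by index.

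**Lemma 4.** *Let $k$ be a record. Put $b_0=0$, $b_k=1$ and $b_j=w_j(y^j,d^k)$ for $1\le j<k$. Put $\mu_j=b_j-b_{j-1}$ for $1\le j\le k$. Then*
$$\sum_j\mu_j=1,\qquad\sum_j\mu_je_{i(j)}=\lambda^k,\qquad\Big|\sum_j\mu_jq^j\Big|\le C\nu^k, \tag{9}$$
$$\sum_{1\le j<k}b_j^2/w_j\le\gamma_k^2,\qquad|b_j|\le2\alpha\nu^{k-j},\qquad|\mu_j|\le4\alpha\nu^{k-j}. \tag{10}$$

P r o o f. For any vectors $z^j$ and any $l\le k$, summation by parts gives
$$\sum_{j\le l}\mu_jz^j=b_lz^l-\sum_{1\le j<l}b_j(z^{j+1}-z^j). \tag{11}$$
With $l=k$ this yields the two identities in (9). It also yields
$$\sum_j\mu_jq^j=q^k-(W_k-W_1)d^k=W_1d^k,$$
because $W_kd^k=q^k$. Since $|d^k|\le\gamma_k\le\nu^{k-1}\gamma_1$, the last part of (9) follows.

Next,
$$\sum_{1\le j<k}b_j^2/w_j=\sum_{1\le j<k}w_j(y^j,d^k)^2\le(d^k,W_kd^k)=\gamma_k^2.$$
By Lemma 1 ii), both $|b_j|$ and $|b_{j-1}|$ are therefore at most $2\alpha\gamma_k/\gamma_j\le2\alpha\nu^{k-j}$. For $b_0$ and $b_k$ the corresponding bounds are immediate. ∎

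**Theorem 3.** *If a run converges to $\bar x$, then along records*
$$\operatorname{dist}(\lambda^k,\Lambda(\bar x))\le C\Big(\nu^k+\sum_{j=1}^k\nu^{k-j}|q^j-a_{i(j)}|\Big)\longrightarrow0. \tag{12}$$
*If the active gradients at $\bar x$ are affinely independent, then $\lambda^k\to\bar\lambda$ along records. In this case $\bar x=x^*$ if and only if $\bar\lambda\ge0$, and then $\bar\lambda$ solves the dual problem.*

P r o o f. The set $\Lambda(\bar x)$ is the nonempty solution set of a linear system. The distance to it is at most a constant times the residual of that system.

We have $\sum_i\lambda_i^k=1$. An index $i\notin J$ is chosen only finitely often, so $|\lambda_i^k|\le C\nu^k$ by (10). Finally,
$$\sum_i\lambda_i^ka_i=\sum_j\mu_jq^j+\sum_j\mu_j(a_{i(j)}-q^j).$$
Lemma 4 now gives the bound in (12), which tends to zero because $q^j-a_{i(j)}\to0$. The last assertion is the optimality condition $0\in\operatorname{conv}\{a_i:i\in J\}$. ∎

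For the rest of this section we assume that
$$f_i\in C^2\ \text{ and }\ f_i''(x)\text{ is positive definite for all }i\text{ and }x. \tag{13}$$
Then $\kappa I\preceq f_i''\preceq CI$ on $X$ for some $\kappa>0$, and (5) gives
$$|s^k|^2\le C\Delta_k. \tag{14}$$
Fix $\theta\in(\nu,1)$ and let $f_\infty=\lim f(x^k)$. Define
$$D_k=\theta^{k}+\sum_{1\le l<k}\theta^{k-l}\Delta_l,\qquad\Psi_k=f(x^k)-f_\infty+D_k.$$
The quantity $D_k$ measures the recent decrease of $f$. Since $D_{k+1}=\theta(D_k+\Delta_k)$, we have
$$0<\Psi_{k+1}\le\Psi_k-(1-\theta)D_k\qquad\text{for all }k. \tag{15}$$
In particular, $D_k\to0$. The next lemma does not assume that the run converges.

**Lemma 5.** *Assume (13). At every record $k$, each of the quantities*
$$\Big|\sum_i\lambda_i^kf_i'(x^k)\Big|^2,\qquad\sum_i|\lambda_i^k|\big(f(x^k)-f_i(x^k)\big)^2,\qquad\Big|\sum_i\lambda_i^kf_i(x^k)-f(x^k)\Big|$$
*is at most $CD_k$.*

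P r o o f. By (10), (14) and the Cauchy–Schwarz inequality,
$$\sum_j|\mu_j|\,|x^k-x^j|^2\le C\sum_{l<k}\Delta_l\sum_{j\le l}(k-j)\nu^{k-j}\le CD_k. \tag{16}$$
By (9),
$$\Big|\sum_j\mu_jf'_{i(j)}(x^k)\Big|\le C\nu^k+C\sum_j|\mu_j|\,|x^k-x^j|.$$
Since $\sum|\mu_j|\le C$, squaring and using (16) bounds the first quantity. The second is bounded by (16) and
$$0\le f(x^k)-f_{i(j)}(x^k)\le f_{i(j)}(x^j)-f_{i(j)}(x^k)\le C|x^k-x^j|.$$

For the third quantity we use
$$f_{i(j)}(x^k)-f(x^k)=\sum_{l=j}^{k-1}\big(\Delta_l+(q^j,s^l)\big)+O(|x^k-x^j|^2).$$
Multiply by $\mu_j$ and sum over $j$. By (11) and (16),
$$\sum_i\lambda_i^kf_i(x^k)-f(x^k)=\sum_{l<k}\Big(b_l\Delta_l+b_l(q^l,s^l)-\sum_{1\le j<l}b_j(y^j,s^l)\Big)+O(D_k).$$
Since $|(q^l,s^l)|=t^l\gamma_l^2\le\Delta_l/m_2$, the first two terms in parentheses are $O(\nu^{k-l}\Delta_l)$ by (10). For the last term, (10) gives
$$\Big|\sum_{1\le j<l}b_j(y^j,s^l)\Big|\le\gamma_k\Big(\sum_{1\le j<l}w_j(y^j,s^l)^2\Big)^{1/2}\le\gamma_k(s^l,W_ls^l)^{1/2}=\gamma_kt^l\gamma_l\le\frac{\nu^{k-l}\Delta_l}{m_2}.$$
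Summing over $l$ gives the bound $CD_k$. ∎

We now apply the Łojasiewicz inequality, whose use for descent methods is well known [1]. It is applied to a Lagrangian rather than to $f$, because the limit need not be a stationary point of $f$.

We need the following form of the result of [8], obtained from the local one by a finite covering. Let $\Phi$ be real analytic on $R^N$, let $Y$ be compact and let $v\in R$. Then there are $\varepsilon>0$, $C>0$ and $\delta\in(0,1)$ such that
$$|\Phi(u)-v|^{1+\delta}\le C|\Phi'(u)|^2\qquad\text{if }u\in Y\text{ and }|\Phi(u)-v|<\varepsilon. \tag{17}$$

**Theorem 4.** *Assume that the $f_i$ are real analytic and satisfy (13). Then every run converges, whether or not (2) holds, and its limit satisfies $0\in\operatorname{aff}\partial f(\bar x)$.*

P r o o f. If $f_\infty=f^*$, then $x^k\to x^*$. Suppose that $f_\infty>f^*$. Since $f_\infty-f^*\le(q^k,x^k-x^*)$, we have $\inf|q^k|>0$. By Lemma 2 there are at least $ck$ records up to $k$.

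For $\sigma\in\{-1,1\}^m$ define the analytic function
$$\Phi_\sigma(x,z,\zeta)=z+\sum_{i=1}^m\sigma_i\zeta_i^2\big(f_i(x)-z\big),\qquad(x,z,\zeta)\in R^n\times R\times R^m.$$
At a record $k$, write $\lambda_i^k=\sigma_i\zeta_i^2$ and consider the point $(x^k,f(x^k),\zeta)$. By Lemma 4 these points lie in a fixed compact set.

At such a point $\partial\Phi_\sigma/\partial z=1-\sum\lambda_i^k=0$. The first two bounds of Lemma 5 control the derivatives in $x$ and $\zeta$, and the third controls the value. Thus
$$|\Phi_\sigma'|^2\le CD_k,\qquad|\Phi_\sigma-f(x^k)|\le CD_k.$$
In particular, the values $\Phi_\sigma$ tend to $f_\infty$. We apply (17) with $v=f_\infty$, taking the same constants for the finitely many $\sigma$. At all large records we obtain
$$f(x^k)-f_\infty\le CD_k+CD_k^{1/(1+\delta)},\qquad\text{hence}\qquad\Psi_k^{1+\delta}\le CD_k.$$
By (15), at these records
$$\Psi_{k+1}^{-\delta}-\Psi_k^{-\delta}\ge\delta\,\Psi_k^{-1-\delta}(\Psi_k-\Psi_{k+1})\ge c.$$
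At all other iterations the left side is nonnegative. Counting the records, we get $\Psi_k\le Ck^{-1/\delta}$. By (14),
$$\sum_{l=k}^{2k-1}|s^l|\le C(k\Psi_k)^{1/2}\le Ck^{(1-1/\delta)/2}.$$
The exponent is negative. Summing over $k=1,2,4,\dots$ gives $\sum|s^l|<\infty$, so the run converges. The last assertion follows from Lemma 3. ∎

Finally we consider the speed of identification. Let $p(k)$ be the last record not exceeding $k$, and let $\sigma_1(k)\le\dots\le\sigma_n(k)$ be the singular values of $B_k$.

**Theorem 5.** *Assume (13), and let a run converge to $x^*$, as it does under (2). Suppose that $r+1\ge2$ functions are active at $x^*$, with affinely independent gradients and positive multipliers $\bar\lambda_i$. Put $V=\operatorname{aff}\partial f(x^*)$, a linear subspace of dimension $r$. Then there is $\xi\in(0,1)$ for which the following hold.*

i) $|x^k-x^*|+|\lambda^{p(k)}-\bar\lambda|\le C\xi^k$.

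ii) $\sigma_r(k)/\sigma_1(k)=e^{o(k)}$.

iii) *If $r<n$, then $\sigma_r(k)/\sigma_{r+1}(k)\le C\xi^k$ and $\|\Pi_k-\Pi_V\|\le C\xi^k$. Here $\Pi_V$ is the orthogonal projection onto $V$, and $\Pi_k$ is that onto the span of the left singular vectors belonging to $\sigma_1(k),\dots,\sigma_r(k)$.*

P r o o f. No active gradient at $x^*$ vanishes, since $a_i=0$ would give $\bar\lambda=e_i$. Hence $\inf|q^k|>0$, and there are at least $ck$ records up to $k$. In particular, $p(k)\ge ck$.

i) By Theorem 3, at large records the Hessian of $\ell=\sum\lambda_i^kf_i$ is at least $(\kappa/2)I$ on $X$. Therefore
$$\ell(x^k)\le\ell(x^*)+|\ell'(x^k)|^2/\kappa.$$
The inactive components of $\lambda^k$ are $O(\nu^k)$, so $\ell(x^*)=f^*+O(\nu^k)$. Lemma 5 now gives $f(x^k)-f^*\le CD_k$, hence $\Psi_k\le CD_k$.

By (15), $\Psi_{k+1}\le(1-c)\Psi_k$ at large records, so $\Psi_k$ tends to zero geometrically. The same holds for $|x^k-x^*|^2\le2\Psi_k/\kappa$. The bound for $\lambda^{p(k)}$ follows from (12) and $p(k)\ge ck$.

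ii) Put $T_k=\max_{j\le k}\gamma_j^{-2}$. The eigenvalues of $W_k$ are the numbers $\sigma_l(k)^{-2}$, and Lemma 1 gives
$$\alpha^{2k/n}\le\sigma_1(k)^{-2}\le CkT_k. \tag{18}$$
By (8) with $F=\{0\}$ and the monotonicity of $W_k$,
$$\sigma_r(k)^{-2}\ge c\tau_{p(k)}=c\nu^{2(k-p(k))}\tau_k\ge c\nu^{2k}T_k.$$
This argument is valid for every $\nu\in(\sqrt[n]\beta,1)$, with $c$ depending on $\nu$. Consequently
$$\sigma_r(k)^{-2}\ge e^{-o(k)}T_k, \tag{19}$$
and ii) follows from (18).

iii) Let $u$ be a unit vector orthogonal to $V$. By i), $|(y^j,u)|\le C\xi^j$. By Lemma 1 and $\inf|q^j|>0$, we have $w_j\le C\min(\alpha^{2j},T_k)$ for $j\le k$. Splitting $\sum_j w_j(y^j,u)^2$ at $j=k/(2n)$ and using (18), we find
$$(u,W_ku)\le C\alpha^{k/n}+C\xi^{k/n}T_k\le Ck(\beta^{k/n}+\xi^{k/n})T_k.$$
By (19), the number
$$\varepsilon_k=\sigma_r(k)^2\max_{u\perp V,\ |u|=1}(u,W_ku)$$
tends to zero geometrically. The Courant–Fischer theorem gives $\sigma_r(k)^2/\sigma_{r+1}(k)^2\le\varepsilon_k$. Also $|\Pi_ku|^2\le\varepsilon_k$ for every unit $u\perp V$. Both projections have rank $r$, so $\|\Pi_k-\Pi_V\|^2\le\varepsilon_k$. Enlarging $\xi<1$ finishes the proof. ∎

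Thus, when $r<n$, the first exponential gap among the singular values of $B_k$ occurs at position $r$. It reveals the number of active functions without any reference to the indices.

## 5. EXAMPLES

The first two examples share a construction. Let $T$ be a tree on $\{0,\dots,n\}$, rooted at $0$ and numbered so that parents precede their children. Let $z_0,\dots,z_n\in R^n$ be nonzero vectors such that $z_v-z_u$ is a positive multiple of $e_v$ whenever $u$ is the parent of $v$. Put
$$Q=R_\beta(z_0/|z_0|)^{-1},\qquad f_v(x)=(Qz_v,x)+|x|^2\quad(0\le v\le n).$$
All these functions are active at $0$, with affinely independent gradients.

Take $x^1=0$, $i(1)=0$ and all $t^k=0$. Let $i(k)$ repeat a closed walk that traverses every edge of $T$ twice. By induction, $B_k=Q^{-1}G_k$, where $G_1=I$ and $G_k$ is diagonal. Each traversal of the edge between $v$ and its parent multiplies the $v$-th diagonal entry by $\beta$. Any two diagonal entries of $G_k$ therefore have ratio at most $\alpha^2$. We obtain a run provided that
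$$(G_kz_{i(k+1)},G_kz_{i(k)})\le m_1|G_kz_{i(k)}|^2\qquad\text{for all }k. \tag{20}$$
These runs consist of null steps and use the freedom in the choice of $i(k+1)$ in Step 3. They need not follow the particular choice suggested in Remark 1 of [11].

**Example 1 (every tree occurs).** Let $L_0=1$ and $L_v=2n\alpha^4L_{v-1}^2$. Put $z_0=-(1,\dots,1)$, and $z_v=z_u+L_ve_v$ when $u$ is the parent of $v$. The multipliers at $0$ are
$$\bar\lambda_u=\frac1{L_u}-\sum_{v\text{ a child of }u}\frac1{L_v}>0,$$
so $0=x^*$.

Let $u$ be the parent of $v$. The $v$-th coordinates of $z_u$ and $z_v$ are $-1$ and $L_v-1$. Their other coordinates agree and have modulus at most $L_{v-1}$. Hence
$$(G_kz_u,G_kz_v)\le(G_k)_{vv}^2\big(1-L_v+(n-1)\alpha^4L_{v-1}^2\big)<0,$$
and (20) holds. Each edge of $T$ has limiting frequency $1/n$.

Thus, for all $n,\beta,m_1,m_2$, the convex hull of the cluster points that can occur in Theorem 2 iii), over all problems and runs, is exactly the spanning tree polytope. The edge frequencies satisfy no further universal linear inequality.

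**Example 2 (a negative multiplier).** Let $n=2$ and
$$z_0=-a(1,\beta),\qquad z_1=z_0+(1,0),\qquad z_2=z_0+(0,\beta),$$
with the walk $0,1,0,2,0,\dots$. Since $G_5=\beta^2I$, it is enough to check (20) for $k\le4$. For $a=1/2$ the four left sides are
$$(\beta^2-1)/4,\qquad0,\qquad(\beta^4-\beta^2)/4,\qquad0.$$
So (20) holds strictly, and it remains true for $a$ slightly larger than $1/2$.

The run then stays at a nonoptimal point, a phenomenon known from [15]. Hence the limit in Theorem 4 need not be $x^*$. Step 4 detects the failure, because along records $\lambda^k\to(1-2a,a,a)$, whose first component is negative.

**Example 3.** The test problem of [11] has
$$f_1=4x_1^2+(x_2-4)^2,\qquad f_2=(2x_1-4)^2+x_2^2.$$
On the line $x_2=2x_1$, where $f_1=f_2$, both gradients have inner product $16(x_1-1)$ with $(1,2)$. So (2) holds. At $x^*=(1,2)$ the gradients are $\pm(8,-4)$.

By Theorem 2, every run changes its index in at least $k/2-o(k)$ of the first $k$ iterations. By Theorem 5, $\lambda^{p(k)}$ converges geometrically to $(1/2,1/2)$. The left singular direction of $B_k$ belonging to its smaller singular value converges geometrically to the line spanned by $(2,-1)$.
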